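# THE LIMITS OF ESTIMATING THE STABILITY OF A HYPOTHESIS FROM ITS OUTER LEVEL INDICES

Claude

*Autonomous unpublished manuscript*

The estimation of the stability of a hypothesis from the indices of its lowest and highest levels is investigated for examples represented by sets of attributes. Let $0<\rho<1/2$ be fixed, let $a(\rho)=\ln\rho/\ln 2\rho$, and let the number $n$ of examples grow. For $a>a(\rho)+3$, two hypotheses with at most $n^a$ attributes are constructed whose indices coincide exactly on the lowest $\rho n$ and the highest $\rho n$ levels, while their integral stability indices tend to 1 and to 0. For $a<a(\rho)$ this is shown to be impossible: the highest $\rho n$ levels alone then determine the integral index up to a vanishing error. The number of attributes at which estimation by levels breaks down is thus found within a factor $n^{3+o(1)}$. The second result rests on an exact representation of the probability of reproducing a hypothesis as a mixture of elementary curves. An asymptotically tight lower bound is also obtained for the averaged index on data of polynomial size.

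## 1. HYPOTHESES AND THEIR STABILITY INDICES

A hypothesis based on similarity states what several examples have in common. Kuznetsov [1] proposed to judge such a hypothesis by how often subsamples of the examples reproduce it. This measure is now widely used in formal concept analysis [2, 3]. We consider the Boolean case, in which examples are subsets of a finite set $U$ of attributes and similarity is intersection.

**Definition 1.1.** A hypothesis with $n$ examples and $|U|$ attributes is a pair $H=\langle h,\{X_1,\dots,X_n\}\rangle$, where the $X_i\subseteq U$ are distinct and $h=X_1\cap\dots\cap X_n$.

Negative examples do not enter the indices, and we may suppose that there are none.

**Definition 1.2** [1]. For $2\le j\le n-1$, let $g_j$ be the number of $j$-element subfamilies of $\{X_1,\dots,X_n\}$ with intersection $h$. The level, integral and averaged stability indices are
$$I_j=\frac{g_j}{\binom nj},\qquad I_\Sigma=\frac{g_2+\dots+g_{n-1}}{2^n-n-2},\qquad I_{\rm av}=\frac{I_2+\dots+I_{n-1}}{n-2}.$$

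Computing $I_\Sigma$ is #P-complete [1]. Theorems 5.5 and 5.6 at the end of §5 of [1] therefore estimate $I_\Sigma$ and $I_{\rm av}$ from the numbers
$$g_2,\dots,g_k\qquad\text{and}\qquad g_{n-r},\dots,g_{n-1},\tag{1}$$
which are the cheapest to compute. Since $I_2\le\dots\le I_{n-1}$, an average over the first group bounds the index from below, and an average over the second bounds it from above. It is reported in [1] that the two bounds are often far apart.

We ask how much any other use of the numbers (1) could achieve.

## 2. ESTIMATION BY LEVELS: MOTIVATION AND PRECEDENTS

The estimates of [1] use only monotonicity. The same is true of the sharper Kruskal–Katona bounds used for the analogous problem in reliability theory [4]. However, an arbitrary monotone family of subsamples may need exponentially many attributes. For a data table of polynomial size, the exact integers (1) might say much more than monotonicity reveals. We show that they do, and we find where this stops.

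Kuznetsov and Makhalova [3] studied experimentally how well partial sums of level indices approximate stability. We know of no earlier worst-case analysis of such approximations for tables of bounded size. Monte Carlo estimation [5] and bounds from neighboring concepts [6] use information other than (1), and our lower bounds do not apply to them.

Related questions have been studied for other kinds of data. Linial and Nisan [7] and Kahn, Linial and Samorodnitsky [8] asked how well small intersections determine the probability of a union. Borwein, Erdélyi and Kós [9] used complex analysis to limit the order of vanishing of polynomials with small coefficients. Barvinok's method [10] recovers a partition function from its first coefficients when a suitable region is free of zeros. We also use analytic continuation, but need no assumption on zeros.

Failure to reproduce a hypothesis is described by a monotone DNF. Scheder and Tan [11] determined the largest average sensitivity of monotone formulas of given width and density, which is a statement about the first derivative of the threshold curve. The Fourier bounds of Mansour [12] and Tal [13] control all derivatives, up to unspecified constants. Theorem 5.1 below gives an exact representation of the whole curve in the monotone case. This is what makes the leading constants in our upper and lower bounds agree.

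## 3. BASIC DEFINITIONS AND MAIN RESULTS

**Definition 3.1.** Let $0<\rho<1/2$. The *lower $\rho$-levels* are the $j$ with $2\le j\le\rho n$. The *upper $\rho$-levels* are the $j$ with $(1-\rho)n\le j\le n-1$. Together they are the *outer $\rho$-levels*. We put
$$a(\rho)=\frac{\ln(1/\rho)}{\ln(1/(2\rho))}>1 .$$

Throughout, $\rho$, $a$ and $\varepsilon$ are fixed and $n\to\infty$.

**Theorem 3.1.** Let $a>a(\rho)+3$. For all large $n$ there are hypotheses $H^1,H^2$, each with $n$ examples and at most $n^a$ attributes, such that

1) $g_j(H^1)=g_j(H^2)$ on all upper $\rho$-levels;

2) $g_j(H^1)=g_j(H^2)=0$ on all lower $\rho$-levels;

3) $I_\Sigma(H^1)\to1$ and $I_\Sigma(H^2)\to0$.

On such tables, every function of the outer $\rho$-levels has worst-case error at least $1/2-o(1)$. The constant estimate $1/2$ does as well.

**Theorem 3.2.** Let $a<a(\rho)$. There is $c>0$ with the following property for all large $n$. If two hypotheses with $n$ examples and at most $n^a$ attributes have equal $g_j$ on all upper $\rho$-levels, then their integral indices differ by at most $\exp(-n^c)$.

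For example, with $O(n)$ attributes any fixed positive fraction of the top levels suffices. With $n^2$ attributes any fixed fraction above $1/4$ suffices. Solving the two conditions for $\rho$ gives the following.

**Corollary.** For tables with at most $n^a$ attributes, where $a>4$, the outer $\rho$-levels determine $I_\Sigma$ within $o(1)$ if $\rho>2^{-a/(a-1)}$. They can leave an uncertainty of $1-o(1)$ if $\rho<2^{-(a-3)/(a-4)}$. As $a\to\infty$, both boundaries equal
$$\frac12-\frac{\ln2}{2a}+O(a^{-2}).$$

**Theorem 3.3.** For every $\rho\in(0,1/2)$ and $\varepsilon>0$ there is a constant $a$ such that, for all large $n$, some hypotheses $H^1,H^2$ with $n$ examples and at most $n^a$ attributes satisfy conditions 1) and 2) above, together with
$$I_{\rm av}(H^1)\ge1-\rho-\varepsilon,\qquad I_{\rm av}(H^2)\le\rho+\varepsilon .$$

This is tight, since the remaining levels have total weight $1-2\rho+o(1)$ in $I_{\rm av}$.

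The proofs use hypergraphs. A hypergraph is a finite vertex set with a list of subsets, called edges. Repeated and empty edges are allowed. A set is *independent* if it contains no edge. A *$p$-random* set contains each vertex independently with probability $p$.

**Definition 3.2.** For a hypergraph $\Gamma$ on $n$ vertices, $z_d(\Gamma)$ is the number of independent sets of size $d$, and
$$Z_\Gamma(p)=\sum_{d=0}^n z_d(\Gamma)\,p^d(1-p)^{n-d}.$$

For $0\le p\le1$ this is the probability that a $p$-random set is independent, and it does not increase with $p$.

To a hypothesis we assign the hypergraph on $\{1,\dots,n\}$ with the nonempty edges $\{i:x\notin X_i\}$, $x\in U\setminus h$. A nonempty subsample has intersection $h$ exactly when the set of deleted examples is independent. Thus $g_j=z_{n-j}$, and $Z_\Gamma(p)$ is the robustness of $h$, in the sense of [14], at deletion probability $p$.

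Conversely, take a hypergraph with $m$ nonempty edges on $\{1,\dots,n\}$. For each edge introduce an attribute possessed by the examples outside it. Add one private attribute for each example and one attribute common to all. This gives a hypothesis with $m+n+1$ attributes and $g_j=z_{n-j}$ for $2\le j\le n-1$.

In both directions,
$$|I_\Sigma-Z_\Gamma(1/2)|\le\frac{n+2}{2^n},\qquad \Big|I_{\rm av}-\int_0^1Z_\Gamma(p)\,dp\Big|\le\frac3{n+1}.\tag{2}$$
Indeed, $Z_\Gamma(1/2)=2^{-n}\sum_d z_d$, the integral equals $\frac1{n+1}\sum_d z_d/\binom nd$, and the indices omit only $d=0,n-1,n$.

## 4. HYPOTHESES WITH EQUAL OUTER LEVELS AND OPPOSITE STABILITY

Theorems 3.1 and 3.3 follow from one construction.

**Theorem 4.1.** Fix $0<\rho<\sigma\le\sigma'<\rho'<1$ and $c>0$. Let $b,w,w'$ be integers of order $\Theta(\ln n)$, and put
$$k_0=\lfloor\sigma b-b^{2/3}\rfloor,\qquad k_1=\lceil\sigma'b+b^{2/3}\rceil,\qquad L=\binom{k_1}{k_0}.$$
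Suppose that for all large $n$
$$\text{(A)}\ \ L\Big/\binom b{k_0}\le n^{-2-c},\qquad\text{(B)}\ \ L(\rho/\sigma)^w\le n^{-1-c},\qquad\text{(C)}\ \ (\sigma'/\rho')^{w'}\le n^{-1-c}.$$
Then for all large $n$ there are hypergraphs $\Gamma^1,\Gamma^2$ on $n$ vertices, with $O(2^bn\rho^{-w}+n(\rho')^{-w'})$ edges, all nonempty, such that

1) $z_d(\Gamma^1)=z_d(\Gamma^2)$ for $d\le\rho n$;

2) $z_d(\Gamma^1)=z_d(\Gamma^2)=0$ for $d\ge\rho'n$;

3) $Z_{\Gamma^1}(\sigma')\to1$ and $Z_{\Gamma^2}(\sigma)\to0$.

We will reserve $b$ vertices. The part of a set that lies among them, its *address*, selects a hypergraph on the other vertices. At almost all addresses $\Gamma^2$ receives many more edges than $\Gamma^1$, which gives 3). The resulting discrepancy in the numbers $z_d$ is then cancelled exactly at a few rare addresses.

We first prove two lemmas. The first will cancel the discrepancy over the reals. It uses a product of Blaschke type, as in the classical proofs of Müntz's theorem.

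**Lemma 4.2.** Let $0<u_*\le1/2$ and $u_0,\dots,u_r\in[0,u_*]$, where $r<n$. There is a real polynomial $P$ of degree at most $M=\lceil20n/u_*\rceil$ whose coefficients have absolute sum $O(nu_*\ln(1/u_*))$ and for which
$$|P(1-u_i)-u_i|\le12\cdot20^{-n}/u_*\qquad(0\le i\le r).$$

**Proof.** Write $u=1-t$ and put
$$B(u)=\prod_{i=0}^r\frac{u-u_i}{u+u_*},\qquad F(t)=u\,(1-B(u))=\sum_{k\ge0}f_kt^k.$$
Then $F(1-u_i)=u_i$, and $F$ is holomorphic for $|t|<1+u_*$. The $i$th factor of $B$ equals $1-(u_*+u_i)/(u+u_*)$.

If $|t|\le1$, then $\operatorname{Re}u\ge0$. Hence each factor has modulus at most 1, and $|u|\le|u+u_*|$. It follows that
$$|1-B|\le\frac{2nu_*}{|u+u_*|},\quad|B'|\le\frac{2nu_*}{|u+u_*|^2},\quad|F|\le2nu_*,\quad|F'|\le\frac{4nu_*}{|u+u_*|}.$$
Hardy's inequality [15] states that $\sum_k|b_k|/(k+1)\le\frac12\int_{-\pi}^{\pi}|\psi(e^{i\theta})|\,d\theta$ for every $\psi(t)=\sum_k b_kt^k$ holomorphic on the closed unit disc. We apply it to $F'$. For $t=e^{i\theta}$ with $|\theta|\le\pi$ we have $|u+u_*|\ge\max(u_*,2|\theta|/\pi)$. Together with $|f_0|\le2nu_*$, this gives $\sum_k|f_k|=O(nu_*\ln(1/u_*))$.

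On the circle $|t|=1+u_*/2$ we have $|u+u_*|\ge u_*/2$ and $|u|\le3$. There each factor has modulus at most 5, so $|F|\le6\cdot5^n$. By Cauchy's estimate,
$$\sum_{k>M}|f_k|\le6\cdot5^n\cdot\frac2{u_*}\Big(1+\frac{u_*}2\Big)^{-M}\le\frac{12\,(5e^{-5})^n}{u_*}\le\frac{12\cdot20^{-n}}{u_*}.$$
Take $P(t)=\sum_{k\le M}f_kt^k$. □

The second lemma passes from real to integer combinations. Fix a hypergraph $G$ on a set $V$ of $N$ vertices, and integers $r\le N$ and $M$. A *subcube* of codimension $|S|+|T|$ is a family
$$Q=\{D\subseteq V:S\subseteq D,\ D\cap T=\varnothing\},$$
where $S,T\subseteq V$ are disjoint.

For a list $K$ of edges on $V$, let $v(K,Q)\in\mathbb Z^{r+1}$ have as its $i$th coordinate, $0\le i\le r$, the number of $i$-element sets in $Q$ that are independent in $G\cup K$. Write $v(K)=v(K,2^V)$, and let $v_\circ$ be this vector for the list with no edges.

**Definition 4.1.** A *piece* is a vector $v(K,Q)$ where $K$ has at most $2M$ edges. The *mass* of a linear combination is the absolute sum of its coefficients. For $x$ in the span of the pieces, $\|x\|$ is the least mass of a representation of $x$ by pieces.

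This is a norm. If $z_i(G)=0$, every piece vanishes in coordinate $i$. Otherwise the $i$th unit vector is a piece, obtained from a one-point subcube. So the span is a coordinate subspace, and on it $\|x\|\le\sum_i|x_i|$.

**Lemma 4.3.** Every integer vector $x$ in the span of the pieces is a sum of at most $\|x\|+2(r+1)N$ vectors $v(K')-v(K'')$, where $K'$ and $K''$ have at most $2M+N+1$ edges.

**Proof.** We proceed in rounds $s=0,\dots,N$. At the start of round $s$ we have an integer vector represented by pieces whose subcubes have codimension at least $s$. In round 0 this is $x$, with mass $\|x\|$.

First make the pieces used linearly independent. To do so, move along a linear dependence, in a direction that does not increase the mass, until a coefficient vanishes, and repeat. At most $r+1$ pieces remain.

Next subtract the integer parts of the coefficients, rounding toward zero. The number of signed pieces subtracted is at most the mass. The remainder is an integer vector, represented with mass at most $r+1$.

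If $s<N$, split each subcube that is not a single point into two halves. This gives a representation for round $s+1$ with mass at most $2(r+1)$. If $s=N$, the independent pieces are distinct unit vectors. Their coefficients are then integers, and nothing remains.

Thus $x$ is a sum of at most $\|x\|+2(r+1)N$ signed pieces. Finally, $v(K,Q)=v(K')-v(K'')$, where $K'$ is $K$ with the singletons of $T$ added as edges, and $K''$ is $K'$ with the edge $S$ added. □

**Proof of Theorem 4.1.** Split the vertices into sets $Y$ and $V$ with $|Y|=b$ and $|V|=N=n-b$. Put $r=\lfloor\rho n\rfloor$. Below, $k$ ranges over $k_0,\dots,k_1$.

*1. Removing the large independent sets.* A uniformly random $w'$-subset of $V$ lies in a given subset of size at least $\rho'n-b$ with probability at least
$$\Big(\frac{\rho'n-b-w'}{n}\Big)^{w'}\ge\frac{(\rho')^{w'}}2.$$
Take $\lceil2n(\rho')^{-w'}\rceil$ such edges independently. A given subset of that size contains none of them with probability at most $e^{-n}$. Since $2^Ne^{-n}<1$, we can fix a hypergraph $G$ of this form with no independent set of size at least $\rho'n-b$. By (C) and the union bound, $Z_G(\sigma')\to1$.

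*2. The addresses.* Let $\ell=\lceil\sqrt b\,\rceil$. Choose disjoint sets $A,A',A''\subseteq Y$ of sizes $\ell,\ell,2\ell$. Choose distinct $\ell$-subsets $T_k\subseteq A''$, which is possible because $\binom{2\ell}{\ell}>b+1$ for large $b$. The *main* and *correcting* addresses of size $k$ are
$$\mathcal A_k=\{y\subseteq Y:|y|=k,\ y\cap A\ne\varnothing,\ A'\not\subseteq y\},$$
$$\mathcal C_k=\{y\subseteq Y:|y|=k,\ y\cap A=\varnothing,\ A'\subseteq y,\ y\cap A''=T_k\}.$$
Let $\mathcal W$ be the union of all these families.

A correcting address is incomparable under inclusion with every other member of $\mathcal W$. For main addresses this follows from the conditions on $A$ and $A'$. Another correcting address has either the same size or a different $T_k$. Also, a set lying between two main addresses is main. Hence every set lying between two members of $\mathcal W$ belongs to $\mathcal W$.

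For $p\in\{\sigma,\sigma'\}$, a $p$-random subset of $Y$ is main with probability $1-o(1)$, by Chebyshev's inequality and because $\ell\to\infty$. Since $k/b$ stays away from 0 and 1,
$$|\mathcal C_k|=\binom{b-4\ell}{k-2\ell}=2^{-O(\ell)}\binom bk=n^{-o(1)}\binom bk.\tag{3}$$

*3. The edges at the main addresses.* From now on, a *random edge* is the set of values of $w$ independent uniform vertices of $V$. It lies in a given $i$-element set with probability $u_i=(i/N)^w$. For $i\le r$ and large $n$ we have $u_i\le u_*:=2\rho^w$. Take $M$ and $P$ from Lemma 4.2, and define pieces with this $M$.

Let $M_0=\lceil\sigma^{-w}\ln n\rceil$. For each $k_0$-subset $S\subseteq Y$, independently, draw a list $R_S$ of $M_0$ independent random edges. For $y\in\mathcal A_k$ let $K_y$ be the concatenation of the lists $R_S$ with $S\subseteq y$. It consists of $q_k=M_0\binom k{k_0}\le M_0L$ independent random edges. By (B),
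$$q_ku_*\le n^{-1-c+o(1)},\tag{4}$$
and in particular $q_k\le M$.

Let $y\subseteq Y$ and $D\subseteq V$ be $\sigma$-random. For given lists $R_S$, let $\xi$ be the probability that $y$ is main and $D$ is independent in $K_y$. Averaging over the lists,
$$\mathbf E\,\xi\le\Pr\big(|D|<\sigma N-N^{2/3}\big)+\big(1-(\sigma-N^{-1/3})^w\big)^{M_0}=o(1).\tag{5}$$

The discrepancy to be cancelled at size $k$ is the integer vector
$$x_k=\sum_{y\in\mathcal A_k}\big(v_\circ-v(K_y)\big).$$

*4. The mean of the discrepancy.* If $K$ consists of $l\le2M$ independent random edges, then $\mathbf E\,v(K)$ is the vector
$$\big(z_i(G)(1-u_i)^l\big)_{0\le i\le r}.\tag{6}$$
It is an average of pieces, so its norm is at most 1. The mean of each summand of $x_k$ has coordinates
$$z_i(G)\big(1-(1-u_i)^{q_k}\big)=z_i(G)\,u_i\sum_{l=0}^{q_k-1}(1-u_i)^l.$$
Replace the factor $u_i$ in front of the sum by $P(1-u_i)$. The result is a combination of vectors (6) with $l\le2M$. By Lemma 4.2 and (4), its mass is $O(q_knu_*\ln n)\le n^{-c+o(1)}$.

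The error of this replacement lies in the span of the pieces. Its coordinates have absolute sum at most $2^Nq_k\cdot12\cdot20^{-n}/u_*$, which is exponentially small. Therefore
$$\|\mathbf E\,x_k\|\le n^{-c+o(1)}\binom bk.\tag{7}$$

*5. The fluctuation of the discrepancy.* As in Auerbach's lemma, choose among the pieces a basis of their span with the largest absolute determinant. By Cramer's rule, every piece has coordinates in $[-1,1]$ in this basis. Let $\varphi$ be one of the coordinate functionals and put $f_y=\varphi(v(K_y))$, so that $\operatorname{Var}f_y\le1$.

We use Hoeffding's orthogonal decomposition [16] with respect to the independent variables $R_S$. It writes $f_y-\mathbf Ef_y=\sum_{\mathcal S}f_{y,\mathcal S}$, where $\mathcal S$ runs over the nonempty families of $k_0$-subsets of $Y$. Components belonging to different families are orthogonal, and $f_{y,\mathcal S}=0$ unless all members of $\mathcal S$ lie in $y$.

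For a given $\mathcal S$, at most $\Delta=\binom{b-k_0}{k-k_0}$ addresses $y\in\mathcal A_k$ therefore contribute. The Cauchy–Schwarz inequality gives
$$\operatorname{Var}\sum_{y\in\mathcal A_k}f_y=\sum_{\mathcal S}\mathbf E\Big(\sum_yf_{y,\mathcal S}\Big)^2\le\Delta\sum_y\operatorname{Var}f_y\le\Delta\binom bk.$$
By (A),
$$\Delta\Big/\binom bk=\binom k{k_0}\Big/\binom b{k_0}\le n^{-2-c}.\tag{8}$$
The norm of a vector is at most the absolute sum of its coordinates in our basis, and there are at most $n$ of them. Hence
$$\mathbf E\,\|x_k-\mathbf E\,x_k\|\le n^{-c/2}\binom bk.\tag{9}$$

There are $O(\ln n)$ values of $k$. By (5), (7), (9) and Markov's inequality, we can fix the lists $R_S$ so that $\xi=o(1)$ and $\|x_k\|\le n^{-c/3}\binom bk$ for all $k$.

*6. Exact cancellation.* Since $\Delta\ge1$, (8) gives $\binom bk\ge n^{2+c}$. With (3), this shows that for large $n$
$$\|x_k\|+2(r+1)N\le|\mathcal C_k|.$$
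By Lemma 4.3 we can assign to each $y\in\mathcal C_k$ two lists $K_y^1,K_y^2$, of at most $2M+N+1$ edges each, so that
$$x_k=\sum_{y\in\mathcal C_k}\big(v(K_y^2)-v(K_y^1)\big).$$
Unused addresses receive two lists with no edges. For a main address $y$, let $K_y^1$ have no edges and let $K_y^2=K_y$. Then for every $k$
$$\sum_{y\in\mathcal A_k\cup\mathcal C_k}v(K_y^1)=\sum_{y\in\mathcal A_k\cup\mathcal C_k}v(K_y^2).\tag{10}$$

*7. The two hypergraphs.* Call $y\subseteq Y$ *blocking* if it is not in $\mathcal W$ but contains a member of $\mathcal W$. For $\nu=1,2$, the edges of $\Gamma^\nu$ are the edges of $G$, the blocking sets, and the sets $y\cup e$ with $y\in\mathcal W$ and $e\in K_y^\nu$. All are nonempty. Their number is as claimed, because $M=O(n\rho^{-w})$.

Consider a set $y\cup D$ with $y\subseteq Y$ and $D\subseteq V$.

- If $y$ is blocking, the set is independent in neither hypergraph.
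- If $y$ is neither blocking nor in $\mathcal W$, it contains no member of $\mathcal W$ and no blocking set. In both hypergraphs, the set is independent exactly when $D$ is independent in $G$.
- If $y\in\mathcal W$, then by step 2 it contains no blocking set. If it properly contains some $y'\in\mathcal W$, both are main and $K_{y'}^\nu\subseteq K_y^\nu$. So the set is independent in $\Gamma^\nu$ exactly when $D$ is independent in $G\cup K_y^\nu$.

For $d\le r$, sum coordinate $d-k$ of (10) over $k\le d$. This gives 1). A set of size at least $\rho'n$ has at least $\rho'n-b$ vertices in $V$, which gives 2). Finally,
$$Z_{\Gamma^1}(\sigma')\ge(1-o(1))Z_G(\sigma')\to1,\qquad Z_{\Gamma^2}(\sigma)\le\xi+o(1)\to0.\qquad\square$$

**Proof of Theorem 3.1.** Take $\sigma=\sigma'=1/2$ and $\rho'=1-\rho$. For a small fixed $\eta>0$, put
$$b=\lceil(2+\eta)\log_2n\rceil,\qquad w=\Big\lceil\frac{(1+\eta)\ln n}{\ln(1/(2\rho))}\Big\rceil,\qquad w'=\Big\lceil\frac{(1+\eta)\ln n}{\ln(2-2\rho)}\Big\rceil.$$
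Here $L\le b^{k_1-k_0}=n^{o(1)}$ and $\binom b{k_0}=2^{b-o(b)}$. So (A), (B) and (C) hold with $c=\eta/2$. The number of edges is
$$O\big(n^{3+\eta+(1+\eta)a(\rho)}+n^{1+(1+\eta)a'}\big),\qquad a'=\frac{\ln(1/(1-\rho))}{\ln(2-2\rho)}.$$
Put $\delta=1-2\rho$. The inequalities $\ln(1+\delta)\ge\delta/(1+\delta)$ and $-\ln(1-\delta)\le\delta/(1-\delta)$ give
$$a'=\frac{\ln2}{\ln(1+\delta)}-1\le\frac{\ln2}\delta\le1+\frac{\ln2}{-\ln(1-\delta)}=a(\rho).$$
For small $\eta$ the number of edges is therefore $o(n^a)$. Pass to hypotheses as in §3 and apply (2). □

**Proof of Theorem 3.3.** We may assume that $\sigma=\rho+\varepsilon/2<1/2$. Take $\sigma'=1-\sigma$ and $\rho'=1-\rho$. Since
$$L\Big/\binom b{k_0}\le(k_1/b)^{k_0}=e^{-\Omega(b)},$$
condition (A) holds with $c=1$ when $b=\lceil C\ln n\rceil$ for a large constant $C$. As $L\le2^b$, conditions (B) and (C) then hold when $w=w'=\lceil C'\ln n\rceil$ for a large constant $C'$. The number of edges is polynomial in $n$. By monotonicity,
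$$\int_0^1Z_{\Gamma^1}\ge\sigma'Z_{\Gamma^1}(\sigma'),\qquad\int_0^1Z_{\Gamma^2}\le\sigma+Z_{\Gamma^2}(\sigma).$$
It remains to apply (2). □

## 5. DETERMINATION OF STABILITY BY THE UPPER LEVELS

For $k$ disjoint edges of size $w$, the "tribes" of Ben-Or and Linial [17], we have $Z(p)=(1-p^w)^k$. The next theorem says that the curve of every hypergraph with nonempty edges of size at most $w$ is a mixture of these curves. Complex powers take their principal values.

**Theorem 5.1.** Let $w\ge1$ be real, and let every edge of $\Gamma$ have at most $w$ vertices. There are numbers $c_k\ge0$ with $\sum_k c_k=Z_\Gamma(0)\le1$ such that
$$Z_\Gamma(u^{1/w})=\sum_{k\ge0}c_k(1-u)^k\qquad(u\in\mathbb C,\ |1-u|<1).$$
In particular, $|Z_\Gamma(u^{1/w})|\le1$ in this disc.

**Proof.** The function $F_\Gamma(t)=Z_\Gamma((1-t)^{1/w})$ is holomorphic for $|t|<1$. We show that its Taylor coefficients $c_k$ are nonnegative, by induction on the size of the vertex set $V$. If $V=\varnothing$, the function is the constant 0 or 1.

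Give each vertex its own inclusion probability and differentiate with respect to each in turn. This yields the Margulis–Russo formula
$$-Z_\Gamma'(p)=\sum_{x\in V}\Pr\big(D\text{ is independent and }D\cup\{x\}\text{ is not}\big),$$
where $D$ is a $p$-random subset of $V\setminus\{x\}$.

Split each event according to the first edge $e$ of the list that lies in $D\cup\{x\}$. This edge contains $x$. Let $\Gamma_{x,e}$ be the hypergraph on $V\setminus e$ whose edges are the sets $f\setminus e$, where $f$ is an edge of $\Gamma$ that avoids $x$ or precedes $e$. The part of the event belonging to $e$ says exactly that $e\setminus\{x\}\subseteq D$ and that $D\setminus e$ is independent in $\Gamma_{x,e}$. We obtain the polynomial identity
$$-Z_\Gamma'(p)=\sum_e\sum_{x\in e}p^{|e|-1}Z_{\Gamma_{x,e}}(p).$$
By the chain rule,
$$F_\Gamma'(t)=\frac1w\sum_e\sum_{x\in e}(1-t)^{-(1-|e|/w)}F_{\Gamma_{x,e}}(t).$$

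Since $|e|\le w$, the first factor in each term has nonnegative Taylor coefficients. So does the second, by induction. Also $c_0=Z_\Gamma(1)\ge0$. This completes the induction. Letting $t$ increase to 1 gives $\sum_k c_k=Z_\Gamma(0)$. □

Two lemmas lead from this theorem to Theorem 3.2. The first removes the restriction on the sizes of the edges.

**Lemma 5.2.** Let $\Gamma$ have at most $m$ edges, of any sizes. If $w\ge1$, $|u|<1$ and $|1-u|<1$, then
$$|Z_\Gamma(u^{1/w})|\le e^{m|u|}.$$

**Proof.** Fix $p=u^{1/w}$. Call an edge $e$ *long* if $|e|>w$. For such an edge $|p|^{|e|}\le|u|$. The *$s$-thinning* $\Gamma_s$ keeps each long edge independently with probability $s$, and keeps all other edges.

Let $A(s)$ be the maximum of $|\mathbf E\,Z_{\Gamma_s}(p)|$ over all hypergraphs with at most $m$ edges and at most a given number of vertices. This class is finite up to isomorphism, so $A$ is continuous. Theorem 5.1 gives $A(0)\le1$.

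For a hypergraph $K$ on $V$ and a set $e\subseteq V$, let $K/e$ be the hypergraph on $V\setminus e$ with edges $f\setminus e$, $f\in K$. Adding the edge $e$ to $K$ changes $Z_K(p)$ by $-p^{|e|}Z_{K/e}(p)$. Hence
$$\frac d{ds}\mathbf E\,Z_{\Gamma_s}(p)=-\sum_{e\text{ long}}p^{|e|}\,\mathbf E\,Z_{(\Gamma-e)_s/e}(p).$$

In the term for $e$, condition on which of the long edges $f$ with $|f\setminus e|\le w$ are kept. Then $(\Gamma-e)_s/e$ is the $s$-thinning of a fixed hypergraph of our class. So the derivative has modulus at most $m|u|A(s)$, and
$$A(s)\le1+m|u|\int_0^sA(s')\,ds'.$$
Grönwall's inequality gives $A(1)\le e^{m|u|}$. □

**Lemma 5.3.** Let $\Gamma^1,\Gamma^2$ have at most $m$ edges each, and put $\Phi=(Z_{\Gamma^1}-Z_{\Gamma^2})/2$. Let $0<p_0<p_1<1$, $w\ge1$, $p_1^w\le1/2$ and $T\ge0$. If $|\Phi|\le e^{-T}$ on $(0,p_0]$, then on $(0,p_1]$
$$|\Phi|\le\exp\Big(2mp_1^w-\frac T\pi\,(p_0/p_1)^w\Big).$$

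**Proof.** We use the two-constants theorem for a disc with a radial slit (see [18]). Let $F$ be holomorphic in the unit disc, with $|F|\le e^{C}$ everywhere and $|F|\le e^{-T}$ on $[1-\delta,1)$, where $C,T\ge0$ and $0<\delta<1$. Then $|F(0)|\le e^{C-\omega T}$, where
$$\omega=\frac2\pi\arcsin\frac\delta{2-\delta}\ge\frac\delta\pi$$
is the harmonic measure of the slit at the center.

For $p\le p_0$ there is nothing to prove. Let $p_0<p\le p_1$, and put $F(\zeta)=\Phi(u^{1/w})$ with $u=p^w(1-\zeta)$. For $|\zeta|<1$ we have $|u|<2p^w\le1$ and $|1-u|<1$. Lemma 5.2 allows $C=2mp^w$, and the assumption allows $\delta=(p_0/p)^w$. The resulting bound on $|F(0)|=|\Phi(p)|$ increases with $p$, so we may replace $p$ in it by $p_1$. □

**Proof of Theorem 3.2.** Since $a(\rho)>1$, we may assume $a\ge1$. The condition $a<a(\rho)$ is equivalent to $(a-1)\ln(1/\rho)<a\ln2$. Choose $\tau_0>\ln(1/\rho)$ and $\beta_0>a-1$ with $\beta_0\tau_0/\ln2<a$.

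For an integer $k$ put $\lambda=(\tau_0/\ln2)^{1/k}>1$. As $k\to\infty$, we have $(2-\lambda)^{-k}\to\tau_0/\ln2$. We can therefore fix $k$ with $\lambda<2$, and a number $\mu>1/(2-\lambda)$, such that $\beta_0\mu^k<a$. Put $\tau_i=\tau_0\lambda^{-i}$ and $\beta_i=\beta_0\mu^i$.

Let $\Phi$ be formed from the hypergraphs of the two hypotheses. We claim that for $0\le i\le k$ and all large $n$,
$$|\Phi(p)|\le\exp(-n^{a-\beta_i})\qquad(0<p\le e^{-\tau_i}).\tag{11}$$

The numbers $z_d$ of the two hypergraphs agree for $d\le\rho n$. So for $p\le e^{-\tau_0}<\rho$, the value $|\Phi(p)|$ is at most the probability that a $p$-random set has more than $\rho n$ elements. This probability is $e^{-\Omega(n)}$. Since $a-\beta_0<1$, (11) holds for $i=0$.

Given (11) for some $i<k$, apply Lemma 5.3 with
$$p_0=e^{-\tau_i},\qquad p_1=e^{-\tau_{i+1}},\qquad w=\frac{\beta_{i+1}\ln n}{\tau_{i+1}}.$$
Then $p_1^w=n^{-\beta_{i+1}}$ and $(p_0/p_1)^w=n^{-(\lambda-1)\beta_{i+1}}$. On $(0,p_1]$ we obtain
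$$|\Phi|\le\exp\Big(2n^{a-\beta_{i+1}}-\frac1\pi\,n^{a-\beta_i-(\lambda-1)\beta_{i+1}}\Big).$$
The choice of $\mu$ gives $\beta_i+(\lambda-1)\beta_{i+1}<\beta_{i+1}$. The negative term thus has the larger power of $n$, and (11) follows for $i+1$.

Finally, $e^{-\tau_k}=1/2$ and $\beta_k<a$. By (2), the theorem holds with any $c\in(0,a-\beta_k)$. □

The estimates of [1] do not achieve this accuracy. Take $2^w$ disjoint edges of size $w=\lfloor\frac12\log_2n\rfloor$ on $n$ vertices, which gives a hypothesis with $O(n)$ attributes. Its curve $(1-p^w)^{2^w}$ tends to 1 for $p<1/2$ and to 0 for $p>1/2$. By monotonicity of the level indices, $I_j\to1$ on the upper $\rho$-levels and $I_j\to0$ on the lower ones. Those estimates therefore give only the interval $[o(1),1-o(1)]$. By Theorem 3.2, the same numbers determine $I_\Sigma=1/e+o(1)$ among all tables of this size.

## 6. OTHER INDICES AND REMAINING QUESTIONS

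Theorem 3.1 also covers the "middle layer" index proposed in §7 of [1]. If $|j-n/2|\le1$, monotonicity of the levels gives
$$Z(1/2)\ge(\tfrac12-o(1))\,I_j,\qquad1-Z(1/2)\ge(\tfrac12-o(1))(1-I_j).$$
Hence this index also tends to 1 for $H^1$ and to 0 for $H^2$.

Two questions are left open.

1) The exponent at which the outer $\rho$-levels cease to determine $I_\Sigma$ has been placed between $a(\rho)$ and $a(\rho)+3$. The ratio of these bounds tends to 1 as $\rho\to1/2$, but the exact value has not been found.

2) Theorem 3.2 concerns the information contained in the numbers (1). It yields an estimate, namely the index of any table of the allowed size that has the given numbers. We do not claim that this estimate can be computed efficiently.

## REFERENCES

1. S. O. Kuznetsov, "Stability as an estimate of the degree of substantiation of hypotheses derived on the basis of operational similarity," Nauchno-Tekhnicheskaya Informatsiya, Ser. 2, no. 12, pp. 21-29, 1990.
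2. S. O. Kuznetsov, "On stability of a formal concept," Annals of Mathematics and Artificial Intelligence, vol. 49, pp. 101-115, 2007.
3. S. O. Kuznetsov and T. Makhalova, "On interestingness measures of formal concepts," arXiv:1611.02646, 2016.
4. R. Van Slyke and H. Frank, "Network reliability analysis: Part I," Networks, vol. 1, pp. 279-290, 1972.
5. M. A. Babin and S. O. Kuznetsov, "Approximating concept stability," in: Proceedings of ICFCA, 2012.
6. A. Buzmakov, S. O. Kuznetsov, and A. Napoli, "Scalable estimates of concept stability," in: Proceedings of ICFCA, 2014.
7. N. Linial and N. Nisan, "Approximate inclusion-exclusion," Combinatorica, vol. 10, pp. 349-365, 1990.
8. J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: exact and approximate," Combinatorica, vol. 16, pp. 465-477, 1996.
9. P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," Proceedings of the London Mathematical Society, vol. 79, pp. 22-46, 1999.
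10. A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, 2016.
11. D. Scheder and L.-Y. Tan, "On the average sensitivity and density of k-CNF formulas," in: Proceedings of APPROX-RANDOM, 2013.
12. Y. Mansour, "An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution," Journal of Computer and System Sciences, vol. 50, pp. 543-550, 1995.
13. A. Tal, "Tight bounds on the Fourier spectrum of AC0," in: Proceedings of the Computational Complexity Conference, 2017.
14. N. Tatti, F. Moerchen, and T. Calders, "Finding robust itemsets under subsampling," ACM Transactions on Database Systems, vol. 39, no. 3, 2014.
15. P. L. Duren, Theory of $H^p$ Spaces, Academic Press, New York, 1970.
16. W. Hoeffding, "A class of statistics with asymptotically normal distribution," Annals of Mathematical Statistics, vol. 19, pp. 293-325, 1948.
17. M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in: Proceedings of FOCS, 1985.
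18. J. B. Garnett and D. E. Marshall, Harmonic Measure, Cambridge University Press, 2005.
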